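# PROJECTED DYNAMICAL SYSTEMS WITH TIME-DEPENDENT WEAKLY CONTINUOUS FIELDS. A CHARACTERIZATION OF EXISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a closed convex subset of a Hilbert space and let $x_0\in D$. We prove that the inclusion $\dot x\in -f(t,x)-N_D(x)$ has a local viable solution from $x_0$ for every time-dependent weakly continuous field $f$ if and only if the projection onto $D$ is weakly sequentially continuous near $x_0$. When this condition fails, there is no solution for some bounded field which is continuous in both the norm and the weak topology. A bounded $D$ has this existence property at all its points if and only if it is compact. We also give autonomous counterexamples on the infinite-dimensional unit ball and on the positive cone of $L^2(0,1)$.

**AMS Subject Classification:** 34G25, 34A60, 47J20.

## 1. INTRODUCTION

Equilibrium under constraints, in Economics as well as in Mechanics, is commonly described by a *variational inequality* on a closed convex set $D$, or by a *complementarity problem* when $D$ is a cone. The motion out of equilibrium is described by a *projected dynamical system*, that is, by the problem

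$$\dot x\in -f(t,x)-N_D(x),\qquad x(0)=x_0\in D. \tag{1}$$

If $f$ does not depend on time, the stationary points of (1) are the solutions of the variational inequality. To study their stability, one must first know that trajectories exist.

In Euclidean space the continuity of $f$ is enough [10], [5]; for more general domains see [9]. In a Hilbert space, trajectories exist under Lipschitz conditions [2], [4], [16] or under compactness conditions [17]. Continuity alone is not enough, even without constraints [8]. On the other hand, Szép [15] proved that Peano's theorem remains true in reflexive spaces for *weakly continuous* fields.

Isac and Cojocaru [11] obtained stability theorems for pseudo-monotone mappings in Hilbert spaces under the assumption that viable solutions exist. They proposed the weak topology as a way to find such solutions, and this is the subject of their closing open problem. The proposal is natural, because bounded closed convex sets are weakly compact.

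For time-dependent fields, we will determine exactly when it succeeds. Problem (1) is locally solvable for every weakly continuous $f$ if and only if the projection onto $D$ is weakly sequentially continuous on some ball centered at $x_0$ (Theorem 4). The set $D$ is an arbitrary closed convex set. It follows that a bounded $D$ has this property at all its points only if it is already norm compact.

For autonomous fields, we will prove the corresponding equivalence, over all initial points, when $D$ is a product of two sets which are not singletons. In particular, local solutions always exist on the cone $\ell^2_+$, but not on $L^2_+(0,1)$. We will also give an autonomous counterexample on the unit ball. We do not obtain a characterization for autonomous fields on arbitrary sets.

The sufficiency of our condition follows by standard methods: Moreau's catching-up scheme [14] and a convergence argument of viability theory [1], [3]. The main work is the necessity, which to our knowledge is new. Two classical ideas enter its proof. One is the shift along an infinite ray, used by Kakutani [12] and Klee [13] to build mappings without fixed points. The other is the square root in Dieudonné's example [6].

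The last section contains comments and open problems.

## 2. PRELIMINARIES

Throughout, $(H,\langle\cdot,\cdot\rangle)$ is a real Hilbert space and $D\subset H$ is non-empty, closed and convex. Weak convergence is written $\rightharpoonup$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $B_r=B(0,r)$.

The *normal cone* at $x\in D$ is
$$N_D(x)=\{p\in H\mid \langle p,z-x\rangle\le 0\text{ for all }z\in D\}.$$
The projection $P_D$ is non-expansive, and $x=P_D(z)$ if and only if $x\in D$ and $z-x\in N_D(x)$.

For $\alpha<\beta$, we denote by $\phi_{\alpha,\beta}$ the function equal to $0$ on $(-\infty,\alpha]$, equal to $1$ on $[\beta,\infty)$ and affine on $[\alpha,\beta]$.

**DEFINITION 1.** *An absolutely continuous curve $x:[0,T]\to D$ follows the field $F$ if $\dot x(t)\in F(t,x(t))-N_D(x(t))$ for almost every $t$. A viable solution of (1) is a curve, with $T>0$, which starts at $x_0$ and follows $-f$.*

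**DEFINITION 2.** *A field $F:[0,1]\times H\to H$ is weakly continuous if it is jointly continuous when both copies of $H$ carry the weak topology. It is admissible if, in addition, it is bounded and jointly continuous for the norm topology.*

**PROPOSITION 1.** *Let $g,\bar g$ be bounded measurable functions of $t$, and let $x,\bar x$ follow $g,\bar g$ respectively. Then, for almost every $t$:*

(a) $\|\dot x\|^2=\langle g,\dot x\rangle$, *and hence* $\|\dot x\|\le\|g\|$;

(b) $\langle \dot x,z-x\rangle\ge\langle g,z-x\rangle$ *for all* $z\in D$;

(c) $\frac{d}{dt}\frac12\|x-\bar x\|^2\le\langle g-\bar g,x-\bar x\rangle$.

*In particular, $x(t)=x(0)+\int_0^t g$ on every interval $[0,t_*]$ on which the right-hand side stays in $D$.*

*Proof.* Fix an interior time $t$ at which $\nu=g(t)-\dot x(t)\in N_D(x(t))$. The function $\langle\nu,x(\cdot)\rangle$ has a maximum at $t$, so $\langle\nu,\dot x(t)\rangle=0$. This gives (a). Statement (b) is the definition of the normal cone. Applying (b) to both curves and adding gives (c). The last assertion follows from (c) with $\bar g=g$. □

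**REMARK.** In [11], a *weak viable solution* is a curve in $D$ whose weak derivative exists and satisfies the inclusion at every time. The proof of (a) applies to such a curve. If the field is bounded, the mean value theorem for the functions $\langle x(\cdot),z\rangle$ shows that the curve is Lipschitz. It is then a viable solution in our sense. Our non-existence results therefore exclude weak viable solutions too.

We will need a truncation which, unlike the radial one, is weakly continuous.

**PROPOSITION 2.** *Let $H$ be separable and $R>0$. There is a weakly continuous mapping $\Theta_R:H\to B_{2R}$ which is Lipschitz on bounded sets and equal to the identity on $B_R$.*

*Proof.* Let $(h_i)$ be an orthonormal basis and let $Q_i$ be the projection onto the span of $h_1,\dots,h_i$. Put
$$\Theta_R(y)=\sum_i\big(1-\phi_{R,2R}(\|Q_iy\|)\big)\langle y,h_i\rangle h_i .$$
This is the identity on $B_R$. Only indices with $\|Q_iy\|<2R$ contribute, so $\|\Theta_R(y)\|\le 2R$. Each coordinate of $\Theta_R(y)$ depends continuously on finitely many coordinates of $y$. Together with boundedness, this gives weak continuity. Finally, $\|\Theta_R(y)-\Theta_R(y')\|\le(1+\|y\|/R)\|y-y'\|$. □

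## 3. WEAKLY REGULAR CONVEX SETS

**DEFINITION 3.** *We say that $D$ is weakly regular at $x_0\in D$ if there is $R>0$ such that $z_j\in B(x_0,R)$ and $z_j\rightharpoonup z$ imply $P_D(z_j)\rightharpoonup P_D(z)$.*

The cone $\ell^2_+$ is weakly regular everywhere, because its projection acts coordinate by coordinate. So is a finite intersection of closed half-spaces, because its projection changes only a finite-dimensional component.

If $\mu$ is a non-zero finite measure without atoms, then $L^2_+(\mu)$ is not weakly regular at $0$. Indeed, a Rademacher sequence tends weakly to $0$, while its positive parts tend weakly to the constant $1/2$. The sequence can be scaled into any ball centered at $0$.

The condition is local. Consider
$$D=\{(s,y)\in\mathbb R\times\ell^2\mid s\ge0,\ |y_i|\le1+s\text{ for all }i\}.$$
Near each of its points, $D$ coincides with a finite intersection of half-spaces, so it is weakly regular everywhere. But for the standard basis $(h_j)$ we have $P_D(0,3h_j)=(1,2h_j)\rightharpoonup(1,0)\neq P_D(0,0)$.

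**PROPOSITION 3.** *If the closed bounded subsets of $D$ are compact, then $D$ is weakly regular everywhere. Conversely, suppose that $D$ is weakly regular at $x_0$, and that every sequence in $D$ converging weakly to $x_0$ converges in norm. Then the closed bounded subsets of $D$ are compact.*

*Proof.* For the first assertion, let $z_j\rightharpoonup z$. The sequence $P_D(z_j)$ is relatively compact. Passing to the limit in $\langle z_j-P_D(z_j),y-P_D(z_j)\rangle\le0$, $y\in D$, shows that its only cluster point is $P_D(z)$.

For the converse, let $y_j\rightharpoonup y$ in $D$. We must prove norm convergence. After a homothety with center $x_0$ and small ratio, we may suppose $\|y_j-y\|\le R$. Then $v_j=P_D(x_0+y_j-y)$ tends to $x_0$ weakly, and hence in norm. Therefore
$$0\ge\langle x_0+y_j-y-v_j,\ y_j-v_j\rangle=\|y_j-y\|^2+o(1).\qquad\square$$

## 4. ABOUT THE EXISTENCE OF VIABLE SOLUTIONS

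Our main result is the following.

**THEOREM 4.** *Let $H$ be a Hilbert space, $D\subset H$ a closed convex set and $x_0\in D$. The following statements are equivalent:*

(a) *$D$ is weakly regular at $x_0$;*

(b) *problem (1) has a viable solution for every weakly sequentially continuous $f:[0,1]\times D\to H$;*

(c) *problem (1) has a viable solution for every admissible $f:[0,1]\times H\to H$ such that $\|f(t,x)\|\le t$.*

Clearly (b) implies (c). The other implications correspond to two situations, which we treat in turn.

### (I). The set $D$ is weakly regular at $x_0$.

*Proof that (a) implies (b).* Let $R$ be as in Definition 3. By weak sequential compactness, $\|f\|\le C$ on $[0,1]\times(D\cap B(x_0,R))$ for some $C>0$. Put $T=\min\{1,R/(2C)\}$ and $h=T/N$, and define
$$y_0=x_0,\qquad y_{i+1}=P_D\big(y_i-hf(ih,y_i)\big),\quad 0\le i<N.$$
By induction, $\|y_{i+1}-y_i\|\le hC$ and $y_i\in B(x_0,R/2)$.

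Let $x_N$ be the piecewise affine interpolant. On $[ih,(i+1)h)$ put
$$\bar x_N=y_{i+1},\qquad g_N=-f(ih,y_i),\qquad \nu_N=g_N-\dot x_N.$$
Then $\nu_N(t)\in N_D(\bar x_N(t))$ and $\|\nu_N(t)\|\le2C$.

Along a subsequence, $\dot x_N$ converges weakly in $L^2(0,T;H)$. Hence there is a Lipschitz curve $x$ in $D$, starting at $x_0$, such that $\dot x_N\rightharpoonup\dot x$ in $L^2$ and $x_N(t)\rightharpoonup x(t)$ for all $t$. For each $t<T$ we also have $\bar x_N(t)\rightharpoonup x(t)$ and $g_N(t)\rightharpoonup-f(t,x(t))$. By dominated convergence, $\nu_N$ tends weakly in $L^2$ to $\nu=-f(\cdot,x(\cdot))-\dot x$.

Fix $t$ and put $\theta=R/(4C)$. The points $\bar x_N(t)+\theta\nu_N(t)$ lie in $B(x_0,R)$ and have projection $\bar x_N(t)$. By weak regularity, every weak subsequential limit $\bar\nu$ of $\nu_N(t)$ satisfies $P_D(x(t)+\theta\bar\nu)=x(t)$. Consequently
$$\limsup_N\,\langle\nu_N(t),z-x(t)\rangle\le0\quad\text{for all }z\in D.$$
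By Mazur's lemma, suitable convex combinations of tails of $(\nu_N)$ converge to $\nu$ almost everywhere. Thus $\nu(t)\in N_D(x(t))$ for almost every $t$. □

### (II). The set $D$ is not weakly regular at $x_0$.

We will construct a field for which (c) fails. Time is divided into stages accumulating at $t=0$, and the state at the beginning of each stage receives a *label* in $[1,\infty]$. During a stage, a finite label increases by at least $1$ and remains finite, while the label $\infty$ becomes $1$. A trajectory with infinitely many stages in its past cannot obey this rule.

The rule is discontinuous at $\infty$, and the discontinuity is supplied by the normal cone. Our hypothesis gives information about this cone only at a sequence of points, which will correspond to integer labels. For this reason each stage contains two tests. The first either detects that the label is finite or rounds it to an integer. The second completes the detection.

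**Reductions.** By translation, $x_0=0$. For $k\ge1$ put $r_k=100^{-k-1}$, and choose in $B_{r_k}$ a weakly convergent sequence along which $P_D$ is not weakly continuous.

We may suppose that $H$ is separable. Indeed, by alternately applying $P_D$ and taking closed spans, we find a separable closed subspace $H_0$ which contains these sequences and satisfies $P_D(H_0)\subset H_0$. Let $Q$ be the orthogonal projection onto $H_0$. For $y\in D$ and $v=P_D(Qy)$,
$$0\ge\langle Qy-v,y-v\rangle=\|Qy-v\|^2,$$
so $Q(D)\subset D$. Proposition 1(b), with $z=Qx(t)$, shows that a curve from $0$ which follows an $H_0$-valued field stays in $H_0$. A counterexample $F$ for $D\cap H_0$ therefore gives the counterexample $F(t,Qy)$ for $D$.

**The data of level $k$.** We omit the index $k$ when it is fixed, and write $r=r_k$. Passing to a subsequence, we have $z_j\rightharpoonup z$ in $B_r$ and
$$P_D(z_j)\rightharpoonup u\ne u':=P_D(z).$$
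Put $p=z-u$. The vectors $P_D(z_j)$, $z_j-P_D(z_j)$, $u$, $u'$ and $p$ all lie in $B_r$. Moreover,
$$\gamma:=\langle p,u'-u\rangle\ge\|u'-u\|^2>0.$$
No subsequence of $P_D(z_j)$ converges in norm, since otherwise $\langle z_j-P_D(z_j),u'-P_D(z_j)\rangle\le0$ would give $\gamma\le0$. We may thus suppose that $\|P_D(z_j)-u\|\ge2/L$ for all $j$, with some $L\ge1$.

Put $M=1+6L$. Choose $\delta>0$, and then $\varepsilon>0$, as follows:
$$M\delta\le\min\Big\{\frac r2,\frac\gamma4,\frac1{100L}\Big\},\qquad \sigma:=\frac{\gamma^2\delta}{20},$$
$$\varepsilon\le\min\Big\{\frac r2,\frac\gamma8,\frac1{100L},\sigma\Big\},\qquad 16L^2\varepsilon^2+8\delta\varepsilon\le\sigma^2,\qquad\kappa:=\frac{\varepsilon}{8L}. \tag{2}$$
These constants are now fixed for all levels.

**LEMMA 5.** *At each level we can extract from $\big(P_D(z_j),\,z_j-P_D(z_j)\big)_j$ two subsequences $(u_n,p_n)_{n\ge0}$ and $(\tilde u_n,\tilde p_n)_{n\ge0}$ such that the vectors $e_n=u_n-u$ and $\tilde e_n=\tilde u_n-u$ have the following properties.*

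(a) *The family of these vectors, over all levels together, has a biorthogonal family $e_n^*,\tilde e_n^*$. At each level, $e_n^*$ and $\tilde e_n^*$ have norm at most $L$ and tend weakly to $0$.*

(b) *At each level $k$ there is $w\in B_r$, with $\|w-p\|\le\varepsilon$, which is orthogonal to all the vectors $e_n,\tilde e_n$ of level $k$ and, if $k>1$, of level $k-1$.*

*Proof.* We choose the terms one at a time, returning infinitely often to each of the countably many subsequences. Let $\hat e_i$, $i\ge1$, be the $i$-th chosen vector, normalized. At each level the normalized candidates tend weakly to $0$. We can therefore require
$$|\langle\hat e_i,\hat e_j\rangle|\le2^{-i-j}\qquad(j<i).$$
If $\hat e_i$ belongs to level $k$, we also require $|\langle\hat e_i,p\rangle|\le2^{-i}\varepsilon$ for the pairs $(p,\varepsilon)$ of levels $k$ and $k+1$.

The Gram matrix of $(\hat e_i)$ lies between $\frac12I$ and $\frac32I$. Hence $(\hat e_i)$ is a Riesz sequence, and its biorthogonal sequence in its closed span is weakly null, with norms at most $\sqrt2$. This gives (a).

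Let $V$ be the closed span of the vectors of levels $k$ and $k-1$. For the data of level $k$ we have $\|P_V(p)\|^2\le2\sum_i4^{-i}\varepsilon^2\le\varepsilon^2$. Take $w=p-P_V(p)$. □

**Rays and coordinates.** Define a weakly continuous path $c:[1,\infty]\to D\cap B_r$ by
$$c(n+\tau)=(1-\tau)u_n+\tau u_{n+1}\quad(0\le\tau\le1),\qquad c(\infty)=u.$$
Put
$$a_n(y)=\langle e_n^*,y-u\rangle,\qquad s(y)=\langle w,y-u\rangle,$$
and, for $n\ge1$,
$$\pi_n(y)=\phi_{1/5,2/5}(a_n(y))\prod_{1\le j<n}\big(1-\phi_{1/5,2/5}(a_j(y))\big).$$
Then $\pi_n\ge0$ and $\sum_n\pi_n\le1$. Define $\tilde c,\tilde a_n,\tilde\pi_n$ in the same way from the second subsequence. The function $s$ vanishes on both paths $c$ and $\tilde c$.

The next lemma moves a state close to the point of the ray which bears its label.

**LEMMA 6.** [Transfer] *Let $\Lambda:H\to[1,\infty]$ be weakly continuous and invariant under translations by the closed span of the vectors $e_n$ of the given level. There are admissible fields $F_1,F_2$, bounded by $10r$, with the following property. If a curve starts at $y^0\in D\cap B_{2r}$ and follows first $F_1$ and then $F_2$, each for one unit of time, then its end point $y^1$ satisfies*
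$$\|y^1-c(\Lambda(y^0))\|\le\varepsilon,\qquad s(y^1)=\kappa\,s(y^0).$$
*The same statement holds for $\tilde e_n$ and $\tilde c$.*

*Proof.* Put
$$F_1(t,y)=-(1-\kappa)\,\Theta_{4r}\Big(\frac{y-u}{1-(1-\kappa)t}\Big).$$
The segment $u+(1-(1-\kappa)t)(y^0-u)$ follows $F_1$. By Proposition 1(c) and Gronwall's lemma, no other curve from $y^0$ does so. The first part therefore ends at $u+\kappa(y^0-u)$.

Let $e(\ell)=c(\ell)-u$. For finite $\ell$, some coordinate $\langle e_n^*,e(\ell)\rangle$ is at least $1/2$. Thus $\zeta(\ell)=e(\ell)/\|e(\ell)\|^2$ has norm at most $2L$. It tends weakly to $\zeta(\infty):=0$ as $\ell\to\infty$. Define
$$\lambda(y)=\Lambda\Big(u+\frac{y-u}{\kappa}\Big),\qquad m(y)=\langle\zeta(\lambda(y)),y-u\rangle,$$
$$\mu(y)=5\min\Big\{1,\sqrt{|m(y)|+1/\lambda(y)}\Big\}\Big(1-\phi_{1-3\varepsilon/4,\,1-\varepsilon/2}(m(y))\Big),$$
$$F_2(y)=\mu(y)\,e(\lambda(y)).$$

We check that $F_2$ is admissible. On each weakly open set $\{\lambda<N\}$, the vectors $e(\lambda)$ and $\zeta(\lambda)$ vary continuously in a finite-dimensional space. So $F_2$ is continuous there from the weak to the norm topology. Now suppose $\lambda(y)=\infty$, so that $F_2(y)=0$. Weak continuity at $y$ holds because $\mu$ is bounded and $e(\ell)\rightharpoonup0$. If $y_j\to y$ in norm, then $\zeta(\lambda(y_j))\rightharpoonup0$. Hence $m(y_j)\to0$ and $\mu(y_j)\to0$, which gives norm continuity.

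Let $y(\cdot)$ follow $F_2$ from $u+\kappa(y^0-u)$, and put $I(t)=\int_0^t\mu(y)$. As long as $I(t)\le1-\kappa$, convexity gives
$$y(0)+\int_0^tF_2(y)=\kappa y^0+(1-\kappa-I(t))u+\int_0^t\mu(y)\,c(\lambda(y))\in D.$$
By Proposition 1, this point is $y(t)$. The invariance of $\Lambda$ then gives $\lambda(y(t))=\ell:=\Lambda(y^0)$, so
$$y(t)=u+\kappa(y^0-u)+I(t)e(\ell). \tag{3}$$

If $\ell=\infty$, then $\mu(y)=0$ and (3) holds on $[0,1]$ with $I=0$.

If $\ell<\infty$, then $m(y(t))=m_0+I(t)$, where $|m_0|\le6Lr\kappa\le\varepsilon/8$. This quantity cannot exceed $1-\varepsilon/2$, because $\mu$ vanishes beyond that value. Hence $I(t)\le1-3\varepsilon/8<1-\kappa$, and by continuity (3) holds on all of $[0,1]$. Until $m$ reaches $1-3\varepsilon/4$, its derivative is positive and at least $5\sqrt{|m|}$. Since
$$\int_{-1}^1\frac{dm}{5\sqrt{|m|}}=\frac45<1,$$
it reaches this value before time $1$. Thus $1-\varepsilon\le I(1)\le1$.

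In both cases, the two conclusions follow from (3). □

**The two tests.** For $n\ge1$ put
$$b_n=a_{n+1}-a_{n-1},\qquad\omega_n=2\phi_{-\varepsilon,\varepsilon}(b_n)-1.$$
We define two fields,
$$G_1(y)=w+\sum_{n\ge1}\pi_n(y)\big[p_n-p+3\omega_n(y)(e_{n+1}^*-e_{n-1}^*)\big],$$
$$G_2(y)=\phi_{2\kappa\sigma,3\kappa\sigma}(s(y))\Big[w+\sum_{n\ge1}\tilde\pi_n(y)(\tilde p_n-p)\Big],$$
and two label functions with values in $[1,\infty]$,
$$\frac1{\Lambda_1(y)}=\sum_{n\ge1}\frac{\pi_n(y)}{n+\phi_{-\varepsilon,\varepsilon}(b_n(y))},\qquad
\frac1{\Lambda_2(y)}=\max\Big\{\phi_{2\sigma,3\sigma}(s(y)),\ \sum_{n\ge1}\frac{\tilde\pi_n(y)}{n+2}\Big\}.$$

Each term in these series depends continuously on finitely many linear functionals. The weights have sum at most $1$, and $p_n-p$, $\tilde p_n-p$, $e_n^*$ tend weakly to $0$. So the scalar series converge uniformly on $H$, and so do the vector series after pairing with any fixed vector. All four mappings are therefore weakly continuous. Near any point, in the norm topology, only finitely many weights are non-zero. Hence $G_1$ and $G_2$ are admissible. Both are bounded by $M$.

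Let $y$ follow a field bounded by $M$ on $[0,\delta]$, with $\|y(0)-c(\ell)\|\le\varepsilon$. By Proposition 1(a), $\|y(t)-c(\ell)\|\le\varepsilon+M\delta$. Consequently
$$y(t)\in B_{2r},\qquad|a_n(y(t))-a_n(c(\ell))|\le\tfrac1{50}\quad\text{for all }n. \tag{4}$$
In particular, the distance from $y(t)$ to any point of $B_r$ is less than $1$. Along the curve we have
$$\begin{cases}\pi_j=0\text{ for all }j&\text{if }\ell=\infty,\\ \pi_n+\pi_{n+1}=1&\text{if }n\le\ell\le n+1,\\ \pi_n=1&\text{if }|\ell-n|\le1/20.\end{cases} \tag{5}$$
The same facts hold with tildes.

If $\ell=\infty$, then $\langle w,u'-y\rangle\ge\gamma-2\varepsilon-M\delta\ge\gamma/2$. At almost every time at which the field equals $w$, Proposition 1(b) gives $\|\dot y\|\ge\gamma/2$. Proposition 1(a) then yields
$$\frac d{dt}s(y)=\|\dot y\|^2\ge\frac{\gamma^2}4=\frac{5\sigma}\delta. \tag{6}$$

**LEMMA 7.** [First test] *Let $y$ follow $G_1$ on $[0,\delta]$, with $\|y(0)-c(\ell)\|\le\varepsilon$. Put $\ell'=\Lambda_1(y(\delta))$.*

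(a) *If $\ell=\infty$, then $\ell'=\infty$ and $s(y(\delta))\ge4\sigma$.*

(b) *If $\ell<\infty$, then $\lfloor\ell\rfloor\le\ell'<\infty$. Moreover, $\ell'$ is an integer or $s(y(\delta))\le\sigma$.*

*Proof.* Statement (a) follows from (5), (6) and $s(y(0))\ge-\varepsilon\ge-\sigma$.

For (b), suppose first that $n+\frac1{20}<\ell<n+\frac{19}{20}$ for an integer $n$. By (4), $b_n(y)>\frac1{100}\ge\varepsilon$ and $b_{n+1}(y)<-\varepsilon$. The denominators of the terms with indices $n$ and $n+1$ in $1/\Lambda_1$ are then both equal to $n+1$. So $\ell'=n+1$.

It remains to consider $|\ell-n|\le\frac1{20}$. Here $\pi_n=1$ along the curve and
$$\ell'=n+\phi_{-\varepsilon,\varepsilon}\big(b_n(y(\delta))\big)\in[n,n+1].$$
This is an integer unless $|b_n(y(\delta))|<\varepsilon$, which we now assume.

We claim that $|b_n(y(t))|\le\varepsilon$ on all of $[0,\delta]$. When $b_n(y)>\varepsilon$, the field is
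$$G_1(y)=g+3(e^*_{n+1}-e^*_{n-1}),\qquad g=w+p_n-p,\quad\|g\|\le1.$$
We have $b_n(u_{n+1})=1$ and, by (4), $b_n(y)\le\frac1{10}$. Proposition 1(b) gives
$$\|\dot y\|\ge\langle G_1(y),u_{n+1}-y\rangle\ge3\cdot\tfrac9{10}-1>1.$$
By Proposition 1(a),
$$3\frac d{dt}b_n(y)=\|\dot y\|^2-\langle g,\dot y\rangle>0.$$
So once $b_n(y)$ exceeds $\varepsilon$, it stays above $\varepsilon$ until time $\delta$, contrary to our assumption. The same argument with $u_{n-1}$ excludes $b_n(y)<-\varepsilon$. This proves the claim.

At $t=0$ the claim gives $|\ell-n|=|b_n(c(\ell))|\le\varepsilon+2L\varepsilon$. Hence $\|y(0)-u_n\|\le4L\varepsilon$. Since $p_n\in N_D(u_n)$ and $b_n(u_n)=0$, Proposition 1(b) gives
$$\frac d{dt}\frac12\|y-u_n\|^2\le\langle p_n,y-u_n\rangle+\langle w-p,y-u_n\rangle+3\omega_n(y)b_n(y)\le4\varepsilon.$$
By (2), $\|y(\delta)-u_n\|\le\sigma$. As $s(u_n)=0$, we obtain $s(y(\delta))\le\sigma$. □

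**LEMMA 8.** [Second test] *Let $y$ follow $G_2$ on $[0,\delta]$, with $\|y(0)-\tilde c(\ell')\|\le\varepsilon$.*

(a) *If $\ell'=\infty$ and $s(y(0))\ge4\kappa\sigma$, then $\Lambda_2(y(\delta))=1$.*

(b) *Suppose that $\ell'<\infty$, and that $\ell'$ is an integer or $s(y(0))\le\kappa\sigma$. Then $\lfloor\ell'\rfloor+2\le\Lambda_2(y(\delta))<\infty$.*

*Proof.* In case (a), the field equals $w$ as long as $s(y)>3\kappa\sigma$. By (6), $s(y)$ increases. So this condition persists and $s(y(\delta))\ge5\sigma$, which gives $\Lambda_2(y(\delta))=1$.

In case (b), we first show that $s(y(\delta))\le\sigma$. If $s(y(0))\le\kappa\sigma$, then $G_2$ vanishes near $y(0)$ and the curve is constant. If $\ell'$ is an integer $n$, then along the curve $G_2$ equals $\tilde p_n+w-p$ multiplied by a factor in $[0,1]$. Hence
$$\frac d{dt}\frac12\|y-\tilde u_n\|^2\le\varepsilon,$$
and $\|y(\delta)-\tilde u_n\|^2\le\varepsilon^2+2\delta\varepsilon\le\sigma^2$. In both cases $s(y(\delta))\le\sigma$.

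The first entry in the maximum defining $1/\Lambda_2(y(\delta))$ therefore vanishes. By (5), $\Lambda_2(y(\delta))$ lies between $\lfloor\ell'\rfloor+2$ and $\lfloor\ell'\rfloor+3$. □

*Proof that (c) implies (a) in Theorem 4.* We continue to suppose that (a) fails. Denote by $\Lambda_2^k$ the function $\Lambda_2$ of level $k$. Stage $k$ consists of six phases, built from the data of level $k$ in the following order:

- the two phases of Lemma 6 for the ray $c$ and the function $\Lambda_2^{k+1}$;
- the field $G_1$, for time $\delta$;
- the two phases of Lemma 6 for the ray $\tilde c$ and the function $\Lambda_1$;
- the field $G_2$, for time $\delta$.

Lemma 5 gives the invariance required in both applications of Lemma 6.

Divide $[2^{-k},2^{1-k}]$ into six equal intervals, one for each phase. Suppose that a phase has field $\Phi$, duration $T$ and interval $J$. Choose a $C^1$ bijection $\tau:J\to[0,T]$ whose derivative vanishes at the ends and satisfies $0<\dot\tau\le2T/|J|$ inside. Put
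$$F(t,y)=\dot\tau(t)\,\Phi(\tau(t),y)\quad(t\in J),\qquad F(0,y)=0.$$
In each phase $T\sup\|\Phi\|\le10r_k$. Hence, during stage $k$,
$$\|F(t,y)\|\le120\cdot2^kr_k\le2^{-k}\le t.$$
The field tends to $0$ uniformly in $y$ at every junction and at $t=0$. Therefore it is admissible.

Suppose that a curve $x$ starts at $0$ and follows $F$ on some interval $[0,T_0]$ with $T_0>0$. Choose $k_0$ with $2^{1-k_0}\le T_0$, and let $k\ge k_0$. In each phase, $x\circ\tau^{-1}$ is Lipschitz by Proposition 1(a), and it follows $\Phi$ because the values of $N_D$ are cones. Also,
$$\|x(2^{-k})\|\le\sum_{j>k}60r_j\le r_k.$$
Thus Lemma 6 applies at the beginning of stage $k$. By (4), it applies again after the first test.

Put $\ell_k=\Lambda_2^{k+1}(x(2^{-k}))$. We apply Lemmas 6, 7, 6 and 8 in this order. The second transfer multiplies $s$ by $\kappa$, so the conclusions of Lemma 7 become the hypotheses of Lemma 8. We obtain
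$$\ell_k=\infty\ \Longrightarrow\ \ell_{k-1}=1,\qquad\qquad\ell_k<\infty\ \Longrightarrow\ \ell_k+1\le\ell_{k-1}<\infty.$$
In either case $\ell_{k-1}$ is finite. Hence all $\ell_k$ with $k\ge k_0$ are finite, and
$$\ell_{k_0}\ge\ell_{k_0+j}+j\ge j\quad\text{for every }j.$$
This is impossible. So (1) has no viable solution for $f=-F$, and (c) fails. □

## 5. BOUNDED SETS, CONES AND AUTONOMOUS SYSTEMS

**DEFINITION 4.** *We say that $D$ has the weak Peano property if (1) has a viable solution for every $x_0\in D$ and every weakly continuous $f:[0,1]\times H\to H$. If this is required only for fields independent of $t$, we speak of the autonomous weak Peano property.*

**COROLLARY 9.** *A bounded closed convex set has the weak Peano property if and only if it is compact. A closed convex cone $K$ has this property if and only if $P_K$ is weakly sequentially continuous on $H$.*

*Proof.* Compact sets are weakly regular by Proposition 3. Now let $D$ be bounded. By a theorem of Edelstein [7], there is $v\in H$ from which $D$ has a farthest point $x_0$. If $y_j\rightharpoonup x_0$ in $D$, the inequality $\|y_j-v\|\le\|x_0-v\|$ forces norm convergence. By Proposition 3 and Theorem 4, the weak Peano property implies that $D$ is compact.

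For a cone, $P_K$ is positively homogeneous. So weak regularity at $0$ is equivalent to weak sequential continuity on $H$. □

The next corollary gives a class of problems for which the existence assumption of [11] is satisfied.

**COROLLARY 10.** *Let $D$ be weakly regular everywhere. Let $f:D\to H$ be weakly sequentially continuous, with $\|f(x)\|\le C(1+\|x\|)$. Then (1) has a viable solution on $[0,\infty)$ for every $x_0\in D$.*

*Proof.* Theorem 4 and Zorn's lemma give a maximal solution. By Proposition 1(a) and Gronwall's lemma, it is Lipschitz on bounded time intervals. If its interval of existence were bounded, it would have a limit in $D$, and Theorem 4 would extend it. □

To obtain autonomous counterexamples, we use part of the state as a clock.

**THEOREM 11.** *The following statements hold.*

(a) *Let $D=D_1\times D_2\subset H_1\times H_2$, where both factors are closed, convex and contain more than one point. Then $D$ has the autonomous weak Peano property if and only if it is weakly regular everywhere.*

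(b) *For a $\sigma$-finite measure $\mu$, the cone $L^2_+(\mu)$ has the autonomous weak Peano property if and only if $\mu$ is purely atomic.*

(c) *The closed unit ball of an infinite-dimensional Hilbert space does not have the autonomous weak Peano property.*

*Whenever the property fails in (a)–(c), it fails for an admissible autonomous field.*

*Proof.* (a) Sufficiency follows from Theorem 4. Since $P_D=P_{D_1}\times P_{D_2}$, if $D$ is not weakly regular somewhere, then one factor is not. Suppose that $D_2$ is not weakly regular at $y_0$, and let $F_0$ be the field constructed for it in Section 4.

Choose distinct points $v_0,v_0+d\in D_1$ and put
$$F(v,y)=\Big(d,\ F_0\big(\phi_{0,1}(\langle v-v_0,d\rangle/\|d\|^2),\,y\big)\Big).$$
If $(v,y)$ follows $F$ from $(v_0,y_0)$, then $v(t)=v_0+td$ for $t\le1$, by Proposition 1. Hence $y$ follows $F_0$ from $y_0$, which is impossible.

(b) If $\mu$ is purely atomic, the projection acts coordinate by coordinate in an orthonormal basis, and Theorem 4 applies. Otherwise there are two disjoint sets $E,E'$ of finite positive measure which contain no atoms. The cone is the product of $L^2_+(E)$ and the positive cone over the complement of $E$. Both factors are non-trivial, and the first is not weakly regular at $0$. Apply (a).

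(c) Write $H=\mathbb C\times H'$, with $\mathbb C$ regarded as the real plane. By Proposition 3, the unit ball of $\mathbb R\times H'$ is not weakly regular at $(1,0)$. Let $(F^1,F^2)$ be the corresponding field from Section 4, extended by $0$ to negative times.

For $v=\rho e^{i\theta}$ with $|v-1|\le\frac12$ and $|\theta|<1$, put
$$F(v,y)=\big(1-\phi_{1/4,1/2}(|v-1|)\big)\Big(\big(i\rho+F^1(\theta,\rho,y)\big)e^{i\theta},\ F^2(\theta,\rho,y)\Big),$$
and put $F=0$ elsewhere. This field is admissible and autonomous.

The normal vectors to the ball have the form $\lambda(v,y)$ with $\lambda\ge0$, and $\lambda=0$ at interior points. A curve following $F$ from $(1,0)$ would therefore satisfy, for small times,
$$\dot\theta=1,\qquad\dot\rho=F^1(\theta,\rho,y)-\lambda\rho,\qquad\dot y=F^2(\theta,\rho,y)-\lambda y.$$
Then $\theta=t$, and $(\rho,y)$ would follow $(F^1,F^2)$ in the unit ball of $\mathbb R\times H'$. This is impossible. □

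## 6. COMMENTS AND OPEN PROBLEMS

The last question of [11] asks for a weakly continuous selection of $x\mapsto-f(x)-(N_D(x)\cap B_1)$. If $f$ is weakly continuous, then $-f$ itself is such a selection, but its trajectories need not remain in $D$. Theorem 11 shows that no other selection can overcome this difficulty in general, since the inclusion may have no viable solution at all. On weakly regular sets, Theorem 4 gives viable solutions without using a selection.

Two problems remain open.

The necessity part of Theorem 4 uses time-dependent fields, and we have removed this dependence only for the sets in Theorem 11. Does the autonomous weak Peano property imply weak regularity for every closed convex set, or at least for every closed convex cone?

Lemma 6 relies on the fact that $0\in N_D(x)$ for all $x\in D$. Which maximal monotone operators $A$ have the property that $\dot x\in-f(t,x)-A(x)$ is locally solvable for every weakly continuous $f$?
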